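# Learning with Improvements Using Randomised Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC learning with improvements, Agents move to accepted points within their reach, and the classifier is judged on their true labels after they move. Finite VC dimension does not guarantee learnability in this model, and Attias et al. (2025) asked what an improper Learner can learn. We take up this question for Learners that may publish a mixture of classifiers. When the marginal distribution is known, we show that a class on a countable domain is learnable for all improvement sets if and only if its VC dimension $d$ is finite. The worst-case label complexity is $\tilde\Theta(d/\epsilon^2)$. When the marginal is unknown, we learn every Littlestone class under arbitrary improvement sets, and halfspaces under arbitrary compact ones. Neither is possible with a deterministic classifier. Finally, when each Agent has at most $k$ options, mixtures of $c$ classifiers have minimax sample complexity $\tilde\Theta(d\,k^{2^{1-c}}/\epsilon^2)$, provided $d\ge 2^{c-1}+3$. Each additional component therefore takes a square root of the dependence on $k$.

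## 1 Introduction

Lenders and admissions offices publish their criteria, and applicants respond by paying down debt or taking further courses. These changes can make an applicant truly qualified. They also mean that the classifier is used at the points to which it draws people, which may be absent from its training data.

Attias et al. (2025) formalise this as *PAC learning with improvements*. A *Learner* publishes a classifier, and each rejected *Agent* moves to an accepted point if one is within reach. The Learner cannot control which accepted point is chosen. A single false positive of negligible probability can therefore attract a large part of the population, and some classes of VC dimension one become unlearnable. Attias et al. leave open the characterisation of improper learnability.

We show that this obstruction can be removed if the Learner's output may be a mixture of classifiers. A mixture can accept two points with slightly different probabilities, and so rank them. The Learner can then predict where Agents will go, although it never sees the labels of those destinations. What remains is to choose an accepted region whose own induced destinations are safe for every plausible target.

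We make three contributions:

- With a known marginal, we prove that finite VC dimension characterises learnability by randomised classifiers for all improvement sets. The worst-case rate is $\sqrt{d/n}$ up to a logarithm (Theorems 1 and 4).
- Without knowledge of the marginal, we learn Littlestone classes and halfspaces at rates independent of the improvement sets (Theorem 2).
- For improvement sets of bounded size, we determine how the minimax rate depends on the number of components (Theorems 3 and 4). The case of one component gives the rate in the original deterministic model.

## 2 Related Work

**Learning with Improvements.** In strategic classification, Agents change their features but keep their labels (Hardt et al., 2016). Kleinberg and Raghavan (2020) and Ahmadi et al. (2022) consider changes that also affect qualification. Attias et al. (2025) introduce the model used here, separate it from ordinary PAC learning, and learn intersection-closed VC classes. Sharma and Sun (2025) characterise proper learnability for all improvement sets through nearly minimally consistent classes, and study improper learning when the sets are Euclidean balls. Both papers use deterministic classifiers. Our results require no closure or minimality property.

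**Prediction at Unlabelled Points.** Goldwasser et al. (2020) obtain square-root rates for selective classification under an arbitrary test distribution. Our rates come from a similar balance between rejections and errors, but our test distribution depends on the classifier. Joshi et al. (2025) learn from demonstrations by increasing the weight of hypotheses under which the learner's own answer would be wrong. We adapt that update in Section 4.2.

**Randomised Classifiers.** Agents who respond to acceptance probabilities appear in Braverman and Garg (2020) and in the fractional model of Ahmadi et al. (2023). We use the formulation as a disclosed distribution over classifiers given by Geary and Gouk (2025). These papers concern gaming, in which labels are fixed. Here labels change with the Agent's move, and randomisation determines whether learning is possible.

## 3 Learning with Improvements and Randomisation

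Let $\mathcal X$ be a feature space, countable unless stated otherwise, and let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$. Agents are drawn from a marginal $\mathcal D$ and labelled by an unknown $f^*\in\mathcal F$. A point $z$ is *negative* if $f^*(z)=0$. We identify a classifier with the set it accepts. Throughout, $C$ and $c_0$ denote positive universal constants, and $C$ may change between occurrences.

An Agent at $x$ can move within an *improvement set* $\Delta(x)$, which contains $x$. Facing a classifier $h$, the Agent stays if $h$ accepts $x$ or rejects all of $\Delta(x)$. Otherwise it may move to any accepted point of $\Delta(x)$. Writing $\mathrm{BR}_h(x)$ for its possible final positions, Attias et al. (2025) define the risk
$$R(h)=\mathbb E_{x\sim\mathcal D}\Big[\max_{z\in \mathrm{BR}_h(x)}\mathbf 1[h(z)\ne f^*(z)]\Big].\tag{1}$$
The Learner knows $\mathcal F$ and $\Delta$, and receives $n\ge2$ independent examples $(x,f^*(x))$ with $x\sim\mathcal D$. It receives no other labels.

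### 3.1 Extending to Randomised Classifiers

Suppose the Learner publishes a distribution $Q$ over classifiers, which need not belong to $\mathcal F$. One classifier is drawn from $Q$ after the Agent has moved. The Agent therefore maximises the acceptance probability $p(z)=\Pr_{h\sim Q}[h(z)=1]$, and moves only for a strict gain:
$$\mathrm{BR}_Q(x)=\begin{cases}\{x\}&\text{if }p(x)=\max_{z\in\Delta(x)}p(z),\\ \operatorname{arg\,max}_{z\in\Delta(x)}p(z)&\text{otherwise.}\end{cases}$$
We only allow $Q$ for which these maxima are attained. Ties are still resolved against the Learner:
$$R(Q)=\mathbb E_{x\sim\mathcal D}\Big[\max_{z\in\mathrm{BR}_Q(x)}|p(z)-f^*(z)|\Big].\tag{2}$$
We say $Q$ has $c$ *components* if it is supported on at most $c$ classifiers. For $c=1$, Equation 2 is exactly Equation 1. Any randomness used in training is resolved before $Q$ is published.

The pair $(\mathcal F,\Delta)$ is *learnable* if some Learner achieves $\sup_{\mathcal D,f^*}\mathbb E[R(Q)]\to0$ as $n\to\infty$. By Markov's inequality, this is equivalent to the usual $(\epsilon,\delta)$ definition. Learnability *with a known marginal* lets the Learner depend on $\mathcal D$, but still requires convergence uniformly over $\mathcal D$.

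## 4 When Randomisation Restores Learnability

We begin with a variant of the hidden-point example of Attias et al. (2025). Take the points $z_i=(i,i^2)$ and $a_M=(0,-M^2)$ for integers $i,M\ge1$. The target $f_b$ is negative at $z_b$ and at every $a_M$, and positive elsewhere. This class has VC dimension and Littlestone dimension one. Let $\Delta(a_M)=\{a_M,z_1,\dots,z_M\}$, and let all other Agents be unable to move.

**Proposition 1.** *For this $\Delta$ and every $n$, a Learner that outputs deterministic classifiers has worst-case expected risk at least $1/2$, even with a known marginal. The same holds when $\mathcal F$ is the class of halfplanes.*

*Proof.* Put mass $1/2$ on $a_M$ and $1/(2M)$ on each of $z_1,\dots,z_M$. Draw $b$ uniformly from $\{1,\dots,M\}$. Let $h$ be the Learner's output when all sampled $z_i$ are labelled positive. Then $h$ is independent of $b$, and is the actual output except with probability $n/(2M)$.

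Suppose $h$ accepts a fraction $\phi$ of $z_1,\dots,z_M$. It errs on $a_M$ with probability at least $\phi$ over $b$, and rejects positive mass at least $(1-\phi-1/M)/2$. The Learner's expected risk is thus at least $1/2-(n+1)/(2M)$, and $M$ is arbitrary.

On these $M+1$ points, $f_b$ agrees with the halfplane $\{(\xi_1,\xi_2):\xi_2\ge 2b\xi_1-b^2+1/2\}$, which proves the second claim. ∎

A mixture handles this instance easily. It accepts one observed positive with probability $1$, and the other $z_i$ with probability $1-\eta$. The Agents at $a_M$ then move to the observed positive. In general Agents cannot reach any observed positive, but the following theorem shows that they do not need to.

**Theorem 1.** *With a known marginal, $(\mathcal F,\Delta)$ is learnable by randomised classifiers for every $\Delta$ if and only if $\mathcal F$ has finite VC dimension. If this dimension is $d\ge1$, then for every $\Delta$ there is a Learner with*
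$$\mathbb E[R(Q)]\le C\sqrt{\frac{d\ln n}{n}}.$$

### 4.1 How Mixing Steers Improvement

All our mixtures are built from a region $P\subseteq\mathcal X$ and a *priority* $\rho:\mathcal X\to[0,1]$. With $\eta=1/\sqrt n$, let $Q(P,\rho)$ be a mixture with acceptance probability
$$p(z)=\mathbf 1[z\in P]\,\big(1-\eta+\eta\rho(z)\big).\tag{3}$$
One such mixture is obtained by thresholding $p$ at a uniformly random level.

The *destinations* $B(x)$ of an Agent are the maximisers of $\rho$ on $\Delta(x)\cap P$, with $B(x)=\emptyset$ if this intersection is empty. Let $\mathrm{FN}(P)=\mathcal D\{x:f^*(x)=1,\ x\notin P\}$.

**Lemma 1.** $R(Q(P,\rho))\le\eta+\mathrm{FN}(P)+\Pr_{x\sim\mathcal D}[B(x)\text{ contains a negative point}]$.

*Proof.* If $\Delta(x)\cap P$ is empty, the Agent stays at $x\notin P$ and the loss is $f^*(x)$. Otherwise $\mathrm{BR}_Q(x)\subseteq B(x)$, and $p\ge1-\eta$ on $B(x)$. The loss is then at most $\eta$ unless $B(x)$ contains a negative point. ∎

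To control $\mathrm{FN}$ we use the double-sampling bound of Blumer et al. (1989), integrated over its tail.

**Lemma 2.** *Suppose a family of sets induces at most $\Pi$ subsets on any $2n$ points. Draw $n$ independent points from $\mathcal D$. The supremum of $\mathcal D(E)$ over members $E$ containing no sample point has expectation at most $C\ln(2\Pi)/n$.*

Let $V\subseteq\mathcal F$ be the hypotheses consistent with the labelled sample, and let $\alpha_V=\sup_{f\in V}\mathrm{FN}(f)$. Sauer's lemma and Lemma 2 give
$$\mathbb E[\alpha_V]\le Cd\ln n/n.\tag{4}$$

We will reject a point whenever a weighted vote over $V$ casts noticeable doubt on it. Any such vote rejects few positives, and by construction it regards its own destinations as safe. We need a vote whose destinations are regarded as safe by *every* member of $V$. This is supplied by the following inequality.

**Lemma 3 (Fan, 1972).** *Let $\mathcal K$ be a non-empty compact convex subset of a Hausdorff topological vector space. Let $\varphi:\mathcal K\times\mathcal K\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second. Then some $v^*\in\mathcal K$ satisfies $\sup_{w}\varphi(v^*,w)\le\sup_v\varphi(v,v)$.*

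*Proof of Theorem 1.* Enumerate $\mathcal X$, and give its $i$th point priority $1/i$. Then $B(x)$ consists of the first point of $\Delta(x)\cap P$, if there is one.

Let $\mathcal K$ be the closed convex hull of $\{1-f:f\in V\}$ in $[0,1]^{\mathcal X}$ with the product topology. It is compact. The map $v\mapsto\mathbb E_{\mathcal D}[f^*(x)v(x)]$ is linear and, by dominated convergence, continuous. It is therefore at most $\alpha_V$ on $\mathcal K$.

Set $\gamma=\sqrt{d\ln n/n}$, let $\theta$ be uniform on $[\gamma,2\gamma]$, and define $P_{v,\theta}=\{z:v(z)\le\theta\}$. By Markov's inequality,
$$\mathrm{FN}(P_{v,\theta})\le\alpha_V/\gamma\qquad\text{for all }v\in\mathcal K.$$

Let $\lambda_v(z)$ be the probability, over $x$ and $\theta$, that the destination under $P_{v,\theta}$ is $z$. Explicitly,
$$\lambda_v(z)=\sum_{x:\,z\in\Delta(x)}\mathcal D(x)\,\Pr_\theta\Big[v(z)\le\theta<\min\{v(z'):z'\in\Delta(x),\ z'\text{ precedes }z\}\Big],$$
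where $\min\emptyset=\infty$. The point $z$ has finitely many predecessors and $\theta$ has a density, so each summand is continuous in $v$. By dominated convergence, so is $\lambda_v(z)$.

Define $\varphi(v,w)=\sum_z\lambda_v(z)w(z)\in[0,1]$. It is affine in $w$. It is lower semicontinuous in $v$, being a sum of non-negative continuous functions. Since $\lambda_v(z)>0$ implies $v(z)\le2\gamma$, we have $\varphi(v,v)\le2\gamma$. Lemma 3 gives $v^*$ with $\varphi(v^*,1-f)\le2\gamma$ for all $f\in V$.

The choice of $v^*$ uses only $V$, $\Delta$ and $\mathcal D$. The Learner draws $\theta$ and publishes $Q(P_{v^*,\theta},\rho)$. As $f^*\in V$, the probability of a negative destination is $\varphi(v^*,1-f^*)\le2\gamma$. Lemma 1 and Equation 4 now give
$$\mathbb E[R(Q)]\le\eta+\mathbb E[\alpha_V]/\gamma+2\gamma\le C\gamma.$$

Conversely, suppose the VC dimension is infinite. Take $\Delta(x)=\{x\}$, let $\mathcal D$ be uniform on a shattered set of size $2n$, and label this set uniformly at random. Every unsampled point has expected loss $1/2$, so the expected risk is at least $1/4$. ∎

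### 4.2 Learning Without the Marginal

We now replace the fixed point by a procedure that uses $u\ge2$ fresh unlabelled Agents $x_1,\dots,x_u$. It maintains weights, initially one, on a finite set $\mathcal G$ of *experts*. Before round $t$, each expert $g$ proposes a classifier $g_t$, which may depend on earlier rounds. Round $t$ has three steps.

1. Let $v_t$ be the weighted average of the functions $1-g_t$, and set $P_t=\{z:v_t(z)\le\gamma\}$.
2. Draw a priority $\rho_t$ independently of the past and of $x_t$. Set $Q_t=Q(P_t,\rho_t)$, and compute the destinations $B_t$ of $x_t$.
3. Double the weight of every expert whose classifier rejects some point of $B_t$.

The output is $Q_\tau$ for a uniformly random round $\tau$.

An expert *misses* round $t$ if $B_t$ contains a negative point but $g_t$ accepts all of $B_t$. Let $M$ be the smallest number of rounds missed by any expert.

**Proposition 2.** *If $\mathrm{FN}(g_t)\le\alpha$ for all $g$ and $t$, and $\mathbb E|B_t|\le b$ for all $t$, then*
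$$\mathbb E[R(Q_\tau)]\le\eta+\frac\alpha\gamma+2\gamma b+\frac{\log_2|\mathcal G|+\mathbb E[M]}{u}.$$

*Proof.* Markov's inequality gives $\mathrm{FN}(P_t)\le\alpha/\gamma$. Since $B_t\subseteq P_t$, round $t$ multiplies the total weight by at most
$$1+\sum_{z\in B_t}v_t(z)\le1+\gamma|B_t|\le2^{2\gamma|B_t|}.$$
Let $F$ count the rounds in which $B_t$ contains a negative point. Some expert is doubled at least $F-M$ times. Comparing its weight with the total yields
$$F\le M+\log_2|\mathcal G|+2\gamma\sum_t|B_t|.$$
As $x_t$ is independent of $(P_t,\rho_t)$, the last term of Lemma 1 for $Q_\tau$ has expectation $\mathbb E[F]/u$. The claim follows. ∎

Suitable experts give the following result, which covers both classes in Proposition 1.

**Theorem 2.** *The following bounds are achievable from $n$ labelled and $u$ unlabelled examples, without knowledge of $\mathcal D$.*

*(i) If $\mathcal F$ has VC dimension $d\ge1$ and Littlestone dimension $\Lambda<\infty$, then for every $\Delta$,*
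$$\mathbb E[R(Q)]\le C\left(\sqrt{\frac{d\ln n}{n}}+\frac{\Lambda\ln u}{u}\right).$$

*(ii) If $\mathcal F$ is the class of closed halfspaces in $\mathcal X=\mathbb R^s$, then for every measurable compact-valued $\Delta$,*
$$\mathbb E[R(Q)]\le C\left(s\sqrt{\frac{\ln n}{n}}+\frac{s^2\ln(sn)}{u}\right).$$

The proof is in Appendix A.

## 5 How Many Components Are Needed

The mixtures above may have infinitely many components. We now limit the Learner to $c$ components, and suppose that $|\Delta(x)|\le k$ for all $x$, where $k\ge2$. Write
$$L=2^{c-1},\qquad \kappa=k^{1/L}.$$

### 5.1 Upper Bound

**Theorem 3.** *Let $\mathcal F$ have VC dimension at most $d$, where $d\ge1$. From $n$ labelled and $2u$ unlabelled examples, and without knowledge of $\mathcal D$, a Learner can output a mixture with $c$ components such that*
$$\mathbb E[R(Q)]\le C\left(\sqrt{\frac{\kappa d\ln n}{n}}+\frac{d\ln(ku)}{u}\right).$$

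The components encode $L$ priority levels. We assign these levels by geometric subsampling, in the manner of Valiant and Vazirani (1986), so that few points tie for first place.

**Lemma 4.** *Give each point an independent rank $r(z)\in\{0,\dots,L-1\}$, with $\Pr[r(z)\ge j]=\kappa^{-j}$ for $j$ in this range. In any set $A$ of at most $k$ points, the expected number of points of maximal rank is at most $2\kappa$.*

*Proof.* Assume $|A|\ge2$, and let $m_z$ be the largest rank in $A\setminus\{z\}$. For $j<L-1$ we have $\Pr[r(z)\ge j]=\kappa\Pr[r(z)>j]$. Conditioning on $m_z$ therefore gives
$$\Pr[r(z)\ge m_z]\le\kappa\Pr[r(z)>m_z]+\kappa^{-(L-1)}.$$
The events $r(z)>m_z$ are disjoint. Summing over $z\in A$ gives at most $\kappa+k\kappa^{-(L-1)}=2\kappa$. ∎

*Proof of Theorem 3.* Draw fresh ranks in each round. If $c=1$, take $\rho_t\equiv1$, so that $Q_t$ is deterministic. Otherwise take $\rho_t=r/(L-1)$. Equation 3 is then realised by $c$ components:

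- the region $P_t$, with weight $1-\eta$;
- for $i=0,\dots,c-2$, the points of $P_t$ whose rank has $i$th binary digit one, with weight $\eta2^i/(L-1)$.

The ranks are independent of $\Delta(x_t)\cap P_t$, so Lemma 4 allows $b=2\kappa$.

Use $u$ of the unlabelled Agents to build the experts. For each labelling that $V$ induces on the union of their improvement sets, put one representative from $V$ into $\mathcal G$. Each expert proposes itself in every round. By Sauer's lemma $|\mathcal G|\le(ku+1)^d$, and some $g^*\in\mathcal G$ agrees with $f^*$ on this union.

For $f\in\mathcal F$, let $E_f=\{x:f\text{ and }f^*\text{ differ somewhere on }\Delta(x)\}$. These sets induce at most $(2ku+1)^d$ subsets on any $2u$ points, a count familiar from robust learning (Attias et al., 2022). Lemma 2 gives $\mathbb E[\mathcal D(E_{g^*})]\le Cd\ln(ku)/u$.

Run the procedure on the remaining $u$ Agents. The expert $g^*$ can miss round $t$ only if $x_t\in E_{g^*}$, so $\mathbb E[M]\le Cd\ln(ku)$. Apply Proposition 2 conditionally on the data used to build $\mathcal G$, with $\alpha=\alpha_V$ and $\gamma=\sqrt{d\ln n/(\kappa n)}$. Averaging and using Equation 4 completes the proof. ∎

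### 5.2 Lower Bound

Suppose the Agents' improvement sets come in $L+1$ widely separated sizes. With only $L$ priority levels, two sizes must rely on the same level, and Agents with the larger size face a tie among about $\kappa$ points. Appendix B turns this observation into the following bound.

**Theorem 4.** *In each case below there are a finite $\mathcal X$, a class of VC dimension at most $d$, improvement sets and a marginal such that every Learner, even one that knows the marginal, suffers the stated risk for some target.*

*(i) If $d\ge3$ and $n\ge64d$, then with $|\Delta(x)|\le2$ and arbitrary mixtures,*
$$\mathbb E[R(Q)]\ge c_0\sqrt{d/n}.$$

*(ii) If $d\ge L+3$ and $n\ge64\kappa d$, then with $|\Delta(x)|\le k$ and mixtures of $c$ components,*
$$\mathbb E[R(Q)]\ge\frac{c_0}{L}\sqrt{\frac{\kappa d}{n}}.$$

**Corollary 1.** *Let $d\ge L+3$ and $\epsilon\le c_0/(16L)$. The minimax number of examples needed to reach expected risk $\epsilon$ with $c$ components is*
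$$\frac{d\,k^{2^{1-c}}}{\epsilon^2},$$
*up to factors polylogarithmic in $dk/\epsilon$.*

*Proof.* The upper bound is Theorem 3 with $u=n$, discarding labels where they are not needed. If $L\le\log_2k$, the lower bound follows from Theorem 4(ii). Otherwise $\kappa\le2$, and it follows from Theorem 4(i). ∎

A deterministic classifier thus pays a factor $k$, two components pay $\sqrt k$, and three pay $k^{1/4}$. With $1+\lceil\log_2\log_2k\rceil$ components, $k$ enters Theorem 3 only through a logarithm in the number of unlabelled examples.

## 6 Discussion

**What does randomisation provide?** A deterministic Learner must ensure that every accepted point within an Agent's reach is positive. A randomised Learner need only ensure this for the points it ranks first. Some cost remains: by Theorem 4(i), the worst-case rate is $n^{-1/2}$ even though the labels are noiseless.

**Limitations.** We do not characterise learnability by deterministic classifiers. One randomised case also remains open: an arbitrary VC class with unbounded improvement sets and an unknown marginal. Replacing $\mathcal D$ by an unlabelled empirical distribution in Theorem 1 adds at most their total variation distance to the risk. On a countable space this distance tends to zero, but not uniformly over $\mathcal D$.

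Our Learners are not computationally efficient, and they need the improvement sets of the training Agents. As in the original model, moves within $\Delta(x)$ are free, so Agents respond to small differences in acceptance probability. In Theorem 3 these differences are at least $1/(L\sqrt n)$. In Theorems 1 and 2 they can be arbitrarily small.

## Broader Impact Statement

These mixtures reject a qualified applicant in the accepted region with probability up to $\eta$, in order to steer other applicants. The risk accounts for this cost, but the priorities that distribute it are unrelated to merit. A deployment would need to justify that choice.

## 7 Conclusions

Publishing a mixture lets the Learner influence where improving Agents go. With a known marginal, this makes finite VC dimension necessary and sufficient for learning under all improvement sets. Without the marginal, it makes Littlestone classes and halfspaces learnable. For bounded improvement sets, very few components remove the polynomial dependence on the number of options.

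## Appendix A: Proof of Theorem 2

In both parts we apply Proposition 2 conditionally on the labelled sample, and then average.

**Part (i).** Use the fixed priority from the proof of Theorem 1, so that $|B_t|\le1$. When $B_t$ is non-empty, write $B_t=\{z_t\}$.

We use the following result of Hanneke et al. (2021). A class of Littlestone dimension at most $\Lambda$ has a deterministic online learner that makes at most $M_0=O(\Lambda)$ mistakes on any realisable sequence, and whose predictor in each round is a majority vote of finitely many members of the class.

Take this learner for the class $V$. A majority vote rejects a point only if at least half of its members do, so each of its predictors has $\mathrm{FN}\le2\alpha_V$.

Following Ben-David et al. (2009), index the experts by sets $I\subseteq\{1,\dots,u\}$ with $|I|\le M_0$. There are at most $(u+1)^{M_0}$ of them. Before round $t$, expert $I$ feeds the online learner the examples $(z_j,0)$ for $j\in I$ with $j<t$ and $B_j\ne\emptyset$. It proposes the resulting predictor. If these examples are not realisable by $V$, it proposes the constant classifier $1$. In either case $\mathrm{FN}(g_t)\le2\alpha_V$.

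Fix a run of the procedure. Construct $I^*$ in increasing order, adding $t$ exactly when $z_t$ is negative and is accepted by the predictor obtained from the earlier elements of $I^*$. The examples so selected are labelled by $f^*\in V$, and the online learner errs on each. Hence $|I^*|\le M_0$, so $I^*$ is an expert. It misses only the rounds in $I^*$, which gives $M\le M_0$.

Taking $b=1$ and $\gamma=\sqrt{d\ln n/n}$ proves the bound.

**Part (ii).** We approximate the target from inside by a polyhedron, as in the halfspace containers of Braverman et al. (2021). For $a\in[-1,1]^{s+1}$, let $f_a(z)=\mathbf 1[\langle a,(z,1)\rangle\ge0]$, and write $f^*=f_{a^*}$.

Let $K$ be the polytope of all such $a$ for which $f_a$ accepts every positive training point. It contains $a^*$ and has at most $(n+2s+2)^{s+1}$ vertices. By Lemma 2, the quantity $\alpha_K=\sup_{a\in K}\mathrm{FN}(f_a)$ has expectation at most $Cs\ln n/n$.

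For each $(s+2)$-tuple of vertices, create an expert that always proposes the intersection of the corresponding halfspaces. Then
$$\mathrm{FN}(g)\le(s+2)\alpha_K,\qquad \log_2|\mathcal G|\le Cs^2\ln(sn).$$
By Carathéodory's theorem, $a^*$ is a convex combination of one of these tuples. The corresponding expert accepts only positive points, so $M=0$.

Every expert accepts a closed set. Hence $v_t$ is lower semicontinuous, $P_t$ is closed, and $\Delta(x)\cap P_t$ is compact. Take $\rho_t(z)=\sigma(\langle\xi_t,z\rangle)$, where $\sigma$ is the logistic function and $\xi_t$ is a fresh standard Gaussian vector. The required maxima are attained by compactness.

The support function of a non-empty compact set is finite and convex, so it is differentiable almost everywhere. Every maximiser of $\langle\xi,\cdot\rangle$ on the set is a subgradient at $\xi$. The maximiser is therefore unique for almost every $\xi$, and $|B_t|\le1$ almost surely.

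Taking $b=1$ and $\gamma=s\sqrt{\ln n/n}$ proves the bound. ∎

## Appendix B: Proof of Theorem 4

We use one construction with integer parameters $\ell$ and $m$.

- For part (i), take $\ell=0$ and $m=1$.
- For part (ii), take $\ell=L$ and $m=\lfloor(k-1)^{1/L}\rfloor$. Since $(m+1)^L\ge k$, we have $\kappa/2\le m\le\kappa$. If $m=1$, part (ii) follows from part (i), so we assume $m\ge2$.

In both cases $d\ge\ell+3$ and $n\ge64md$. Set
$$J=\Big\lfloor\frac d{\ell+3}\Big\rfloor,\qquad q_0=\sqrt{\frac{mn}{J(\ell+1)}}.$$
Let $q$ be a power of two with $q_0\le q<2q_0$, and let $\beta=Jq/(16n)$. The assumption on $n$ gives $q\ge8m$ and $\beta\le1/2$.

**The instance.** The space consists of $J$ disjoint blocks. Each block contains a copy $Z$ of $\mathbb F_q^{\ell+2}$, whose elements we call *sites*. It also contains a separate point for every tuple of its sites with length in $\{1,m,\dots,m^\ell\}$. An Agent at a site cannot move. An Agent at a tuple can move to any entry of the tuple. Thus $|\Delta(x)|\le m^\ell+1$, as required.

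All tuples are negative. In each block, a target specifies a set
$$N=\{z\in Z:\langle a,z\rangle=b\}$$
of negative sites, with $(a,b)\in\mathbb F_q^{\ell+3}$ chosen separately for each block. A shattered set contains no tuples and is affinely independent within each block. The VC dimension is therefore at most $J(\ell+3)\le d$.

The marginal first picks a uniform block. With probability $\beta$ it picks a uniform site. Otherwise it picks one of the $\ell+1$ lengths uniformly, and then a uniform tuple of that length.

Draw the target by choosing $(a,b)$ uniformly and independently in each block. Within a block, the events $z\in N$ have probability $1/q$ and are pairwise independent.

**Reduction to one block.** Fix a block, and let $S$ be its set of sampled sites. Since $\mathbb E|S|\le\beta n/J=q/16$, we have $|S|\le q/8$ with probability at least $1/2$. Condition on sample points for which this holds, on the Learner's randomness, and on the targets in the other blocks.

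Let $p$ be the acceptance probability that the Learner outputs when all of $S$ is labelled positive. It does not depend on $N$, and it is the actual output whenever $N\cap S=\emptyset$. Let $\nu$ be the uniform measure on $Z$. We show that this block contributes at least $q_0/(256n)$ to the conditional expected risk.

**Case 1: $\nu\{p>1/2\}<1/2$.** Take a site $z$ with $p(z)\le1/2$. With probability at least $1-(|S|+1)/q\ge3/4$, the set $N$ avoids $S\cup\{z\}$, and the loss at $z$ is then at least $1/2$. The contribution is at least
$$\frac\beta J\cdot\frac12\cdot\frac34\cdot\frac12=\frac{3q}{256n}\ge\frac{q_0}{256n}.$$

**Case 2: $\nu\{p>1/2\}\ge1/2$.** We first find a tuple length $t$ and sets $U_0,W\subseteq Z$ with the following properties.

1. $p>1/2$ on $U_0$, $\nu(U_0)\ge m/(8t)$ and $\nu(W)\le1/(4t)$.
2. If one entry of a $t$-tuple lies in $U_0$ and no other entry lies in $W$, then that entry maximises $p$ among the entries.

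For part (i), take $t=1$, $U_0=\{p>1/2\}$ and $W=\emptyset$.

For part (ii), each value of $p$ is the total weight of a subset of the $c$ components. A subset and its complement cannot both have weight above $1/2$. Hence $p$ takes at most $2^{c-1}=\ell$ values above $1/2$ on $Z$. List them as $\pi_1>\pi_2>\cdots$, and put $\delta_i=\nu\{p\ge\pi_i\}$ and $\delta_0=0$.

For $j=0,\dots,\ell$, let $i(j)$ be the least $i$ with $\delta_i\ge1/(4m^j)$. This exists by the assumption of Case 2. These $\ell+1$ indices are non-increasing and take at most $\ell$ values, so $i(j-1)=i(j)=i$ for some $j\ge1$. With $t=m^j$, we obtain
$$\delta_{i-1}<\frac1{4t},\qquad\delta_i\ge\frac m{4t}.$$
The sets $U_0=\{p=\pi_i\}$ and $W=\{p>\pi_i\}$ have both properties, because $m-1\ge m/2$.

In either part, $|Z|\ge q^2t$. Each site therefore has measure at most $1/(64t)$, and $\nu(S)\le1/(64t)$. We can thus choose $U\subseteq U_0\setminus S$ with
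$$\frac m{16t}\le\nu(U)\le\frac m{8t}.$$

Draw a uniform tuple $(z_1,\dots,z_t)$ independently of $N$. Let $E_r$ be the event that $z_r\in U\cap N$, that $N\cap S=\emptyset$, and that no other entry lies in $W\cup(U\cap N)$. The events $E_1,\dots,E_t$ are disjoint.

The first requirement has probability $\nu(U)/q$. Given $z_r=z\in U$ and $z\in N$, every site other than $z$ lies in $N$ with probability $1/q$. The remaining requirements therefore fail with conditional probability at most
$$\frac{|S|}q+t\Big(\nu(W)+\frac{\nu(U)}q+\frac1{|Z|}\Big)\le\frac18+\frac14+\frac1{64}+\frac1{64}<\frac12.$$
It follows that $\Pr[\bigcup_rE_r]\ge t\nu(U)/(2q)\ge m/(32q)$.

On $E_r$, the Learner outputs $p$, and $z_r$ is a negative site that maximises $p$ among the entries. Either $z_r$ is a best response, or the Agent stays at its negative tuple with acceptance probability at least $p(z_r)$. In both cases the loss exceeds $1/2$.

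Tuples of length $t$ in this block have mass at least $1/(2J(\ell+1))$. The contribution is therefore at least
$$\frac{m}{128\,qJ(\ell+1)}=\frac{q_0^2}{128\,qn}\ge\frac{q_0}{256n}.$$

**Summing over blocks.** The conditioning event has probability at least $1/2$ in each block. Averaged over the target, the expected risk is at least
$$\frac{Jq_0}{512n}=\frac1{512}\sqrt{\frac{mJ}{(\ell+1)n}}\ge\frac{1}{512\sqrt2\,(\ell+3)}\sqrt{\frac{md}{n}},$$
where we used $J\ge d/(2(\ell+3))$. Some target attains at least this average. Substituting the two choices of $(\ell,m)$ proves both parts. ∎
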